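\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Fisher Information in Group-Type Models:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruckdeschel (2010, Theorem~4.4) characterizes finite Fisher information, in models generated by diffeomorphisms of $\R^k$, through existence and regularity of a Lebesgue density. We give a short, self-contained proof that obtains the density in all coordinates at once, by a substitution in the test function.

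As printed, the theorem is false for $k>1$, already in the correlation model of that paper. One implication needs an additional hypothesis on the transformations. Ours holds automatically for $k=1$ and in the multivariate location, scale and location-scale models, and for groups of affine maps it is necessary. A componentwise form of the theorem holds in every model.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
\citet[Theorem~4.2]{Hu} showed that if the Fisher information of location is defined as a supremum over test functions, its finiteness forces the existence of an absolutely continuous density. The main theorem of \citet{R}, cited below as [R], states the analogue for smooth families of transformations of $\R^k$.

The proof in [R], the only one we know of for general models, builds the density by induction over the coordinates. It uses regular conditional distributions, a denseness lemma, a gluing of partially defined densities, and a separate analysis of the set $K$ on which the generating vector fields vanish. We need none of these. Finite information is an integration by parts formula along the vector fields. Putting a left inverse of their matrix into the test function turns it into an integration by parts formula for the ordinary gradient. This yields the density off $K$, and a truncation carries absolute continuity across $K$.

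The theorem cannot be proved exactly as printed, because for $k>1$ it has counterexamples. With (i) denoting finite information and (ii) the conditions on the density, we prove the following.
\begin{itemize}
\item The implication (ii)$\Rightarrow$(i) and the formula for the information hold in every model of [R].
\item The implication (i)$\Rightarrow$(ii) holds under two inequalities (E1), (E2) on the vector fields. These cover every model with $k=1$ and six of the seven examples of [R]. In the seventh the implication is false.
\item For groups of affine maps, (E1) and (E2) describe exactly the models in which the implication holds for all central distributions. For other models we only claim that they suffice.
\item In every model, (ii) follows from the componentwise form of (i) on which the argument in [R] relies.
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{setup} fixes notation and assumptions, and section~\ref{exa} checks the assumptions in the examples. The main result is Theorem~\ref{main} in section~\ref{mainsec}. Section~\ref{exa2} contains the counterexamples, the necessity statement, and a valid criterion for the correlation model. Appendix~\ref{app} proves the one lemma from analysis that we need, and appendix~\ref{proofs} contains the remaining proofs. The proof of the main theorem consists of appendices~\ref{app}, \ref{prep} and~\ref{mainproof}.

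\section{Setup}\label{setup}

\subsection{Notation}
We write $\lambda^k$ for Lebesgue measure, $\partial_i$ for $\partial/\partial x_i$, and $|\cdot|$ for Euclidean and operator norms. Membership of a vector or matrix in a function space is meant entrywise. The point $(t\!:\!y)_i\in\R^k$ has $i$-th coordinate $t$ and remaining coordinates $y\in\R^{k-1}$. A property holds on \emph{almost every line} if, for each $i$, it holds on $t\mapsto(t\!:\!y)_i$ for $\lambda^{k-1}$-almost all $y$. For $k=1$ there is one line, and $y$ is to be omitted.

A function of one variable is \emph{a.c.}\ if it is absolutely continuous on each compact interval of its domain. As in [R, Definition~A.3], a Borel function on $\R^k$ is \emph{a.c.\ in $k$ dimensions} if it is a.c.\ on almost every line.

\subsection{Model Definition}
Let $F$ be a probability on $\R^k$, and let $\tau_\theta$ be diffeomorphisms of $\R^k$ with inverses $\iota_\theta$, where $\theta$ ranges over an open subset of $\R^p$. The model consists of the image measures $P_\theta=\tau_\theta(F)$. We fix $\theta$ and put
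\[
P=P_\theta,\qquad A=\partial_x\iota_\theta,\qquad \Delta=|\det A|,\qquad
D=A^{-1}\partial_\theta\iota_\theta,\qquad K=\{D=0\}.
\]
Here $A$ is the Jacobian matrix and $D$ is a $k\times p$ matrix. Its rows, written as columns, are $d_1,\dots,d_k$; the functions $D_{a;i}$ of [R] are $a^\top d_i$. Thus $D^\top\xi=\sum_i\xi_id_i$ for $\xi\in\R^k$. We set $\dv D=\sum_i\partial_id_i$.

\subsection{Test Functions}
The test class $\cD$ of [R] consists of the smooth functions on $[0,1]^k$, composed with $x\mapsto(e^{x_i}/(1+e^{x_i}))_{i\le k}$. Each $\varphi\in\cD$ is bounded and satisfies
\begin{equation}\label{decay}
|\partial_i\varphi(x)|\le C_\varphi e^{-|x_i|}.
\end{equation}
The class contains $C_c^\infty(\R^k)$, so it is dense in $L_2(P)$. It also contains the functions $(t\!:\!y)_i\mapsto s(t)$ and $(t\!:\!y)_i\mapsto s(t)\psi(y)$ with $s'\in C_c^\infty(\R)$ and $\psi\in C_c^\infty(\R^{k-1})$.

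\subsection{Assumptions}
Of the assumptions in [R], the equivalence of (i) and (ii) will use only
\begin{description}
\item[(C)] $D$ exists and is continuously differentiable on $\R^k$.
\end{description}
In particular, identifiability and the moment conditions are not needed. For formulas involving derivatives of $\Delta$ we suppose, as [R] does, that $\iota_\theta$ is twice differentiable in $x$ and that $\partial_\theta\partial_x\iota_\theta=\partial_x\partial_\theta\iota_\theta$. The new conditions are:
\begin{description}
\item[(E1)] For each $r$ there is a constant $c_r$ such that $|\xi|\,|D(x)|\le c_r|D(x)^\top\xi|$ for $|x|\le r$ and $\xi\in\R^k$.
\item[(E2)] There are a constant $C$ and an $h\in L_2(P)$ such that on $K^c$, for all $\xi\in\R^k$ and all $i$,
\[
|\xi_id_i+\partial_id_i|\le C\,|D^\top\xi+\dv D|+h .
\]
\end{description}
If $\partial_xD$ is bounded, then (E2), with constant $h$, follows from
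\begin{equation}\label{row}
|\xi_i|\,|d_i(x)|\le C\,|D(x)^\top\xi|\qquad\text{for all }x,\ \xi,\ i.
\end{equation}

\begin{Rem}\label{V}
For $k>1$, the definition of information in [R] has an extra term $\varphi\,a^\top V$ in the integrand, where $V=\dv D+D^\top\nabla\log\Delta-\partial_\theta\log\Delta$. We omit it because $V=0$. Indeed, differentiating $ADa=(\partial_\theta\iota_\theta)a$ in $x$ gives
\[
A\,\partial_x(Da)+\sum\nolimits_i(a^\top d_i)\,\partial_iA=\sum\nolimits_l a_l\,\partial_{\theta_l}A .
\]
Multiply by $A^{-1}$ and take traces. Since $\partial\log\Delta=\operatorname{tr}(A^{-1}\partial A)$, the result is $a^\top V=0$.
\end{Rem}

\section{Examples}\label{exa}

\begin{Exa}[any model with $k=1$]
Both (E1) and (E2) are identities, with $c_r=C=1$ and $h=0$. This includes Examples 3.1, 3.3 and 3.4 of [R].
\end{Exa}

\begin{Exa}[$k$-dim.\ location and/or scale]
Let $\tau_\theta(x)=\theta_2x+\theta_1$ with $\theta_2$ symmetric and positive definite, and put $z=\iota_\theta(x)$. For a direction $a=(v,B)$ with $B$ symmetric, $D(x)a=-(v+Bz)$. The choice of norm on the directions affects only constants. With the Frobenius norm for $B$,
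\[
|D|^2\le1+|z|^2,\qquad
|D^\top\xi|^2=|\xi|^2+\tfrac12\big(|\xi|^2|z|^2+(\xi^\top z)^2\big).
\]
For pure location drop the terms containing $z$; for pure scale keep only these. In all three cases $|\xi|\,|D|\le\sqrt2\,|D^\top\xi|$ and $\partial_xD$ is constant, so (E1) and (E2) hold. These are Examples 3.2, 3.6 and 3.7 of [R].
\end{Exa}

\begin{Exa}[correlation, $k=2$, $p=1$]\label{cor}
Example 3.5 of [R] is, after rescaling the coordinates,
\[
\tau_\theta(x)=\big(\sqrt{1-\theta^2}\,x_1+\theta x_2,\ x_2\big),\qquad |\theta|<1 .
\]
Here $d_1=(\theta x_1-x_2)/(1-\theta^2)$ and $d_2=0$, so (E1) fails.
\end{Exa}

\section{Main Theorem}\label{mainsec}

Huber's information is the supremum of $(\int\varphi'\,dF)^2/\int\varphi^2\,dF$. Definition~4.2 of [R] replaces $\varphi'$ by the derivative along the vector field $Da$.

\begin{Def}
For $a\in\R^p$,
\begin{equation}\label{Idef}
\I_\theta(F;a)=\sup\Big\{\frac{(\int\nabla\varphi^\top Da\,dP)^2}{\int\varphi^2\,dP}\;\Big|\;
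\varphi\in\cD,\ \int\varphi^2\,dP>0\Big\}.
\end{equation}
Finiteness of $\I_\theta(F;a)$ is understood to include the existence of the integrals in the numerator.
\end{Def}

\begin{Thm}\label{main}
Assume {\rm(C)} and consider the following statements.
\begin{enumerate}
\item[\rm(i)] $\sup_{|a|=1}\I_\theta(F;a)<\infty$.
\item[\rm(ii)]
\begin{enumerate}
\item[\rm(a)] $F$ has a $\lambda^k$ density $f$ on $\iota_\theta(K^c)$; equivalently, $P$ has the density $p_\theta=(f\circ\iota_\theta)\Delta$ on $K^c$.
\end{enumerate}
For a suitable version of $f$, with $q=p_\theta$ on $K^c$ and $q=0$ on $K$, and for $i=1,\dots,k$:
\begin{enumerate}
\item[\rm(b)] $\lim_{|t|\to\infty}(qd_i)((t\!:\!y)_i)=0$ for almost all $y$;
\item[\rm(c)] $qd_i$ is a.c.\ in $k$ dimensions;
\item[\rm(d)] $g_i:=\partial_i(qd_i)/q$, set to $0$ on $\{q=0\}$, belongs to $L_2(P)$.
\end{enumerate}
\end{enumerate}
Then {\rm(ii)} implies {\rm(i)}. Under {\rm(E1)} and {\rm(E2)}, in particular whenever $k=1$, {\rm(i)} implies {\rm(ii)}.

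If {\rm(ii)} holds, then $\I_\theta(F;a)=a^\top\big(\int\Lambda\Lambda^\top dP\big)a$ with $\Lambda=\sum_ig_i$. This function vanishes on $K$, and $P$-a.e.\ on $K^c$
\begin{equation}\label{score}
\Lambda=(\partial_\theta\iota_\theta)^\top\,\frac{\nabla f}{f}\circ\iota_\theta+\frac{\partial_\theta\Delta}{\Delta}
=\frac{\partial_\theta p_\theta}{p_\theta}.
\end{equation}
\end{Thm}

\begin{Rem}
(a) Statements (i), (ii) and formula \eqref{score} are those of [R, Theorem~4.4]. We have written them for the vectors $d_i$ instead of all $a^\top d_i$, and made the null sets explicit. The expression printed there in (d) is $a^\top g_i$, expanded by the product rule. For the value $0$ on $K$, compare [R, Remark~4.5(c)]. As in [R], $\nabla f$ and $\partial_\theta(f\circ\iota_\theta)$ are understood through the chain rule, from the partial derivatives of $f\circ\iota_\theta$ in $x$.

(b) The tools of the proof are classical. The use of the Riesz representation is T.~Liggett's, as reported in \citet{Hu}; it is also the first step in [R] and in the treatment of scale by \citet{RR}. Inverting a Gram matrix to get integration by parts for the gradient, and concluding that a density exists, is the method of \citet{Ma}. See \citet[Section~2.1]{Nu}, and \citet[Theorem~1 and Section~2.7]{BC} for a form close to the one used here.
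\end{Rem}

The next corollary gives an equivalence without (E1) or (E2).

\begin{Cor}\label{star}
Under {\rm(C)} alone, the following are equivalent.
\begin{enumerate}
\item[\rm(i$^*$)] For all $i,j$, the map $\varphi\mapsto\int d_j\,\partial_i\varphi\,dP$ is defined on $\cD$ and bounded for the norm of $L_2(P)$.
\item[\rm(ii$^*$)] Statement {\rm(ii)} holds, and {\rm(b)} and {\rm(d)} remain true with any $d_j$ in place of $d_i$.
\end{enumerate}
\end{Cor}

For affine models Huber's compactly supported test functions are enough.

\begin{Cor}\label{lin}
Assume {\rm(C)}, {\rm(E1)}, {\rm(E2)} and $|D(x)|=O(1+|x|)$. Then {\rm(i)} is unchanged if $\cD$ is replaced by $C_c^\infty(\R^k)$, and when it holds, so are the values \eqref{Idef}.
\end{Cor}

\section{Fisher Information in Examples}\label{exa2}

The next two examples satisfy the assumptions of [R, Theorem~4.4] and contradict its conclusion.

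\begin{Exa}[correlation]
In Example~\ref{cor} take $F=\mathcal N(0,1)\otimes\frac12(\delta_{-1}+\delta_1)$. The parameter is identifiable, since $\int x_1x_2\,dP_\theta=\theta$. At $\theta=0$ we have $D=(-x_2,0)^\top$, and Gaussian integration by parts gives
\[
\int\nabla\varphi^\top D\,dF=-\int x_1x_2\,\varphi\,dF\qquad(\varphi\in\cD).
\]
Hence $\I_0(F;1)=\int x_1^2x_2^2\,dF=1$. But $F$ is carried by two lines disjoint from $K=\{x_2=0\}$, so (ii)(a) fails. This $F$ appears in [R, Remark~5.8], where the conflict with the theorem goes unnoticed.
\end{Exa}

\begin{Exa}[location along a line]
Let $\tau_\theta(x)=x+\theta(1,1)^\top$ on $\R^2$, so that $D$ is constant and $K=\emptyset$. Let $F$ be the law of $(Z+W,Z-W)$, where $Z\sim\mathcal N(0,1)$ is independent of $W$. Then $\int\nabla\varphi^\top D\,dF=-\mathrm E[Z\varphi(Z+W,Z-W)]$, so $\I_0(F;1)=1$ whatever the law of $W$. If $W=0$, then (a) fails. If $W$ is uniform on $[-1,1]$, the density jumps on every line and (c) fails. If $W$ has density $(1-|w|)_+$, which has infinite information of location, then (a)--(c) hold and (d) fails.
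\end{Exa}

\begin{Rem}
Statement (i) bounds only the sum $\sum_i\int d_i\,\partial_i\varphi\,dP$. The proof in [R, Appendix~B.2] takes each summand to be bounded, and later also each mixed term $\int d_j\,\partial_i\varphi\,dP$. That is, it passes from (i) to (i$^*$), and this is the step that fails above.
\end{Rem}

For groups of affine maps, Theorem~\ref{main} covers every model in which the printed equivalence holds for all $F$.

\begin{Prop}\label{sharp}
Let $\theta\mapsto\tau_\theta$ be a smooth chart of a Lie group $G$ of affine maps of $\R^k$. Then {\rm(i)} implies {\rm(ii)} for every $F$ if and only if {\rm(E1)} holds and {\rm(E2)} holds with constant $h$.
\end{Prop}

In the correlation model, the valid criterion is the case $k=1$ of the theorem, applied conditionally.

\begin{Prop}\label{corprop}
In Example~\ref{cor}, let $Q$ be the law of $x_2$ under $P$, and $P^y$ the conditional law of $x_1$ given $x_2=y$. Let $\I^y$ be the supremum \eqref{Idef} for $k=1$ and $a=1$, formed with $P^y$ and $d_1(\cdot,y)$. Then $\I_\theta(F;1)=\int\I^y\,Q(dy)$.
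\end{Prop}

\appendix
\section{Weak Differentiability and Absolute Continuity}\label{app}

The following lemma joins Malliavin's density criterion to the absolute continuity of Sobolev functions on lines. Both halves of its proof are standard; compare \citet[Chapter~3]{Bo} and \citet[Section~1.1.3]{Maz}.

\begin{Lem}\label{dens}
Let $U\subset\R^k$ be open, and let $b:U\to\R^k$ be $P$-integrable on compact sets, with
\[
\int\nabla\varphi\,dP=-\int\varphi\,b\,dP\qquad(\varphi\in C_c^1(U)).
\]
Then $P$ has a density $q$ on $U$ which, on almost every line, is a.c.\ within $U$ with $\partial_iq=b_iq$.
\end{Lem}

\begin{proof}
Let $d\mu=\chi\,dP$ with $0\le\chi\in C_c^1(U)$. Testing with $\chi\varphi$ gives $|\int\nabla\varphi\,d\mu|\le c$ for all $\varphi\in C_c^1(\R^k)$ with $|\varphi|\le1$, so $z\mapsto\int\varphi(x+z)\,\mu(dx)$ is $c$-Lipschitz. These $\varphi$ determine the total variation norm, so $z\mapsto\mu(N-z)$ is $c$-Lipschitz for every Borel set $N$. Its Lebesgue integral is $\lambda^k(N)\mu(\R^k)$. Hence $\lambda^k(N)=0$ forces $\mu(N)=0$. Thus $P$ has a density $q_0$ on $U$, whose weak gradient is $bq_0$ by hypothesis.

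Choose mollifications $q_n$ of $q_0$ converging so fast that $\sum_n(|q_n-q_0|+|\nabla q_n-bq_0|)$ is locally integrable in $U$. By Fubini it is then locally integrable, within $U$, on almost every line. On each compact segment in $U$ of such a line, $q_n\to q_0$ and $\partial_iq_n\to b_iq_0$ in $L_1$, so $q_n$ converges uniformly to a primitive of $b_iq_0$. Take $q=\lim q_n$ where a finite limit exists, and $q=0$ elsewhere.
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Preparations}\label{prep}
Put $T(\varphi)=\int D^\top\nabla\varphi\,dP$. Suppose that (ii)(a), (c) and (d) hold. An a.c.\ function has derivative $0$ a.e.\ on its zero set, since zeros with nonzero derivative are isolated. Therefore $\partial_i(qd_i)=g_iq\in L_1(\lambda^k)$, and $qd_i$ has limits $u_i^\pm(y)$ at the two ends of almost every line $t\mapsto(t\!:\!y)_i$.

Let $\varphi\in\cD$ be such that each $d_i\,\partial_i\varphi$ is $P$-integrable. As $d_i$ and $g_i$ vanish on $K$, Fubini and integration by parts along lines give
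\begin{equation}\label{ibp}
T(\varphi)+\int\varphi\,\Lambda\,dP
=\sum_i\int\Big[(\varphi\,qd_i)((t\!:\!y)_i)\Big]_{t=-\infty}^{t=\infty}dy,
\qquad\Lambda=\sum_ig_i .
\end{equation}

\subsection{Proof of the Main Theorem}\label{mainproof}

\noindent\textbf{(ii)$\Rightarrow$(i).}
By (b), $|qd_i|((t\!:\!y)_i)\le\int|g_iq|((s\!:\!y)_i)\,ds$. With \eqref{decay} this gives
\begin{equation}\label{intb}
\int|d_i\,\partial_i\varphi|\,dP\le2C_\varphi\int|g_i|\,dP<\infty\qquad(\varphi\in\cD).
\end{equation}
So \eqref{ibp} applies to all of $\cD$, and its right side vanishes by (b). Thus $T(\varphi)=-\int\varphi\Lambda\,dP$. Since $\cD$ is dense in $L_2(P)$, we get $\I_\theta(F;a)=\int(a^\top\Lambda)^2dP$, and (i) follows.

\medskip\noindent\textbf{Representation \eqref{score}.}
By (c) and (C), $q$ has partial derivatives a.e.\ on $K^c$. Where $q>0$, the product rule gives
\[
\Lambda=\dv D+D^\top\nabla\log\Delta+(AD)^\top\,\frac{\nabla f}{f}\circ\iota_\theta .
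\]
The first two terms add up to $\partial_\theta\log\Delta$ by Remark~\ref{V}, and $AD=\partial_\theta\iota_\theta$.

\medskip\noindent\textbf{(i)$\Rightarrow$(ii).}
By (i), $|T(\varphi)|\le c\|\varphi\|_{L_2(P)}$ whenever the norm is positive. The bound extends to $\varphi$ of norm $0$: apply it to $\varphi_0+t\varphi$, with $\varphi_0$ of positive norm, and let $t\to\infty$. The Riesz theorem provides $S\in L_2(P)$, with values in $\R^p$, such that
\begin{equation}\label{riesz}
\int\sum_i\partial_i\varphi\;d_i\,dP=-\int\varphi\,S\,dP
\end{equation}
for $\varphi\in\cD$, and by mollification also for $\varphi\in C_c^1(\R^k)$.

\medskip\noindent\emph{Proof of (a).}
By (E1), $D^\top$ is injective on $K^c$. There $M=(DD^\top)^{-1}D$ is $C^1$, and $Md_i$ is the $i$-th unit vector, so $(\partial_iM)d_i=-M\partial_id_i$. For $\varphi\in C_c^1(K^c)$ we therefore have $\sum_i\partial_i(\varphi M)d_i=\nabla\varphi-\varphi M\dv D$. Applying \eqref{riesz} to the entries of $\varphi M$ gives
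\begin{equation}\label{grad}
\int\nabla\varphi\,dP=-\int\varphi\,b\,dP,\qquad b=M(S-\dv D).
\end{equation}
Lemma~\ref{dens} with $U=K^c$ yields the density $q$; we extend $q$ and $b$ by $0$ on $K$. Next apply the $i$-th component of \eqref{grad} to $\varphi d_i$, sum over $i$, and compare with \eqref{riesz}. This gives
\begin{equation}\label{key}
D^\top b+\dv D=S\qquad P\text{-a.e.\ on }K^c .
\end{equation}

\noindent\emph{Proof of (c).}
By (E1) and \eqref{key}, $|b|\,|D|\le c_r(|S|+|\dv D|)$ holds $P$-a.e.\ on $\{|x|\le r\}$. Hence $m=q\,(|b|\,|D|+\sum_i|\partial_iD|)$ is locally integrable on all of $\R^k$, and so on almost every line. Fix such a line on which the conclusion of Lemma~\ref{dens} also holds.

For an entry $\delta$ of $D$ put $\delta_\ve=\operatorname{sign}(\delta)(|\delta|-\ve)_+$. This function is locally Lipschitz and vanishes near $K$, so $q\delta_\ve$ is a.c.\ on the whole line. Since $|\delta_\ve|\le|\delta|$ and $|\delta_\ve'|\le|\delta'|$,
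\[
|(q\delta_\ve)(t)-(q\delta_\ve)(s)|\le\int_s^tm\qquad(s<t).
\]
Letting $\ve\to0$ gives the same bound for $q\delta$, which is therefore a.c.

\medskip\noindent\emph{Proof of (d).}
Almost everywhere on $\{q>0\}$ we have $g_i=b_id_i+\partial_id_i$. So (E2) with $\xi=b(x)$, together with \eqref{key}, gives $|g_i|\le C|S|+h\in L_2(P)$.

\medskip\noindent\emph{Proof of (b).}
The integral $T(\varphi)$ exists for test functions of $x_j$ alone, so $d_j$ is $P$-integrable on each slab $\{|x_j|\le r\}$. Hence \eqref{ibp} applies to $\varphi_n((t\!:\!y)_i)=s(t-n)\psi(y)$, where $\psi\in C_c^\infty(\R^{k-1})$ and $s$ is smooth, with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. By \eqref{riesz} it reads
\[
\int\varphi_n\,(\Lambda-S)\,dP=\int\psi(y)\,u_i^+(y)\,dy .
\]
The left side tends to $0$ by dominated convergence. As $\psi$ is arbitrary, $u_i^+=0$ a.e. Replacing $t$ by $-t$ in $s$ gives $u_i^-=0$ a.e. \qed

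\subsection{Proofs of the Corollaries}
Apart from \eqref{score}, the proof above concerns only a probability $P$ and a $C^1$ matrix field $D$. So it applies to any such pair.

\begin{proof}[Proof of Corollary~\ref{star}]
Let $D^*$ have as columns all products of an entry of $D$ with a coordinate unit vector of $\R^k$. Its zero set is $K$. The matrix $D^*D^{*\top}$ is a multiple of the identity, so (E1) holds with $c_r=1$. Each column involves only one row, so the $k$ vectors $\xi_id_i^*+\partial_id_i^*$ are orthogonal, and (E2) holds with $C=1$, $h=0$. Statements (i) and (ii) for $D^*$ are (i$^*$) and (ii$^*$).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{lin}]
The proofs of (a), (c) and (d) use only compactly supported test functions. A nonzero limit $u_i^\pm(y)$ would give $q\ge c/|t|$ far out on that line, with $c>0$. But $q$ is integrable on almost every line, so (b) holds. (This is the tail argument of \citealp{RR}.) Both suprema then equal $\int(a^\top\Lambda)^2dP$, as both classes are dense in $L_2(P)$.
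\end{proof}

\subsection{Proofs of Section~\ref{exa2}}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Sufficiency is Theorem~\ref{main}. Conversely, let (i) imply (ii) for all $F$, that is, for all $P$. We have $D(x)a=\frac{d}{dt}\tau_\theta(\iota_{\theta+ta}(x))|_{t=0}$. So the fields $Da$ are exactly the generators $x\mapsto\frac{d}{dt}e^{tX}x|_{t=0}$, with $X$ in the Lie algebra of $G$, and the rank of $D(x)$ is the dimension of the orbit $Gx$.

\emph{Condition (E1).} Suppose that $0<\operatorname{rank}D(x_0)<k$. Let $d\gamma$ be left Haar measure, take $\rho\in C_c^\infty(G)$ with $\int\rho^2d\gamma=1$, and let $P$ be the image of $\rho^2d\gamma$ under $\gamma\mapsto\gamma x_0$. By invariance,
\[
\int\nabla\varphi^\top Da\,dP
=2\int\varphi(\gamma x_0)\,\rho(\gamma)\,\frac{d}{dt}\rho(e^{-tX}\gamma)\Big|_{t=0}\,d\gamma ,
\]
so (i) holds by Cauchy--Schwarz. But $P$ lives on a Lebesgue null subset of $K^c$, contradicting (a).

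Hence $D$ has rank $k$ on $K^c$, and $|D(x)|/|D(x)^\top\xi|$ is continuous for $x\notin K$, $|\xi|=1$. If $K=\emptyset$, this gives (E1). Otherwise move the origin into $K$. Then $D$ is linear in $x$ with kernel $K$, and the ratio depends on $x$ only through the direction of its projection onto $K^\perp$. By compactness it is bounded, and (E1) holds again.

\emph{Condition (E2).} As $\partial_xD$ is constant, it suffices to prove \eqref{row}. If that fails, then for some $i$ there are points $x^n$ and vectors $\xi^n$ with
\[
|D(x^n)^\top\xi^n|<1,\qquad|\xi_i^n|\,|d_i(x^n)|>n .
\]
By (E1), $|x^n|\to\infty$. After passing to a subsequence, both inequalities persist on disjoint balls $B_n\ni x^n$ of radius at most $1$. Take $\eta_n\in C_c^\infty(B_n)$ with $\int\eta_n^2\,d\lambda^k=1$, and put $w_n=\eta_n\sin(t_nx^\top\xi^n)/(nt_n)$. As $t_n\to\infty$, both $w_n$ and $\nabla w_n-n^{-1}\eta_n\xi^n\cos(t_nx^\top\xi^n)$ tend to $0$ uniformly, and the squared cosine tends weakly to $1/2$. So for $t_n$ large enough,
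\[
\int(1+|x|)\,w_n^2\,d\lambda^k\le n^{-2},\qquad
\int|D^\top\nabla w_n|^2d\lambda^k\le n^{-2},\qquad
\int|d_i\,\partial_iw_n|^2d\lambda^k\ge\tfrac12 .
\]
Let $w$ be $\sum_nw_n$, normalized in $L_2(\lambda^k)$, and let $dP=w^2d\lambda^k$. The field $w^2D$ is smooth and integrable. Its divergence is $w\,(2D^\top\nabla w+w\dv D)$, and the bracket lies in $L_2(\lambda^k)$. Integration by parts and Cauchy--Schwarz give (i). But
\[
\int|g_i|^2dP=\int|2d_i\,\partial_iw+w\,\partial_id_i|^2\,d\lambda^k=\infty,
\]
contradicting (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{corprop}]
By Corollary~\ref{lin},
\[
\I^y=\sup_s\int\big(2d_1(\cdot,y)\,s'-s^2\big)\,dP^y ,
\]
where $s$ runs through a fixed countable subset of $C_c^\infty(\R)$ that is dense for $C^1$ convergence with bounded supports. In particular $\I^y$ is measurable in $y$.

Suppose that $\int\I^y\,Q(dy)<\infty$, and let $\varphi\in\cD$. Applied to the sections of $\varphi$, \eqref{intb} gives $\int|d_1\partial_1\varphi|\,dP^y\le2C_\varphi(\I^y)^{1/2}$. So $T(\varphi)$ exists, and Cauchy--Schwarz in $y$ gives $\I_\theta(F;1)\le\int\I^y\,Q(dy)$.

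Suppose that $\I_\theta(F;1)<\infty$. Then \eqref{riesz}, which did not use (E1) or (E2), holds with $\int S^2dP=\I_\theta(F;1)$. Testing with $s(x_1)\psi(x_2)$ shows that, for $Q$-almost all $y$, $\int d_1s'\,dP^y=-\int sS\,dP^y$ for all $s$ in the countable set. Hence $\I^y\le\int S^2dP^y$, and integration in $y$ gives the reverse inequality.
\end{proof}

\end{document}
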